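# Rewriting Guarded Ontology-Mediated Queries over Sparse Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether an ontology-mediated query (OMQ) with guarded or frontier-guarded existential rules has a first-order rewriting is known to be 2ExpTime-complete. We ask what happens when the rewriting need only be correct on databases whose Gaifman graph lies in a fixed sparse class. The two rule languages then come apart. Over planar databases, the problem is 2ExpTime-complete for guarded rules and undecidable for frontier-guarded rules of arity three. For both languages it is undecidable on every closed surface other than the sphere, yet 2ExpTime-complete over $K_t$-minor-free databases ($t\ge3$). It is also undecidable under each fixed degree bound $d\ge6$. Nevertheless, deciding whether rewritings exist under all degree bounds is 2ExpTime-complete, and for Boolean OMQs this property coincides with Hanf locality.

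## 1 Introduction

An *ontology-mediated query* (OMQ) combines a database query with rules that supply background knowledge. If the combination is equivalent to a first-order (FO) query, an ordinary database system can evaluate it. Guarded and frontier-guarded existential rules permit recursion, so such a rewriting need not exist. Barceló, Berger, Lutz and Pieris [2018] proved that its existence is 2ExpTime-complete for both rule languages. This extends work on monadic Datalog [Cosmadakis et al., 1988] and Horn description logics [Bienvenu et al., 2016].

Barceló et al. also noticed an obstacle that is specific to higher arity. A guarded OMQ can be Gaifman local without being FO-rewritable, because its recursion can run along the rim of a wheel and stay next to the hub. This obstacle depends on the shape of the data. A hub needs high degree, and three hubs with a long common rim do not fit in the plane. This suggests the question studied here: *Can we decide whether a (frontier-)guarded OMQ is FO-rewritable when the data is known to be sparse?*

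Earlier work on restricted data does not answer it. Blumensath, Otto and Weyer [2014] decide boundedness of very expressive recursions over bounded tree-width, but planar and bounded-degree databases include all grids. Ostropolski-Nalewaja et al. [2022] introduce bounded-degree local rule sets and observe that they need not be rewritable. We know of no decision procedure for a property of this kind. Two ingredients of the proof of Barceló et al. are also unavailable. Rossman's homomorphism preservation theorem fails on planar and on $K_5$-minor-free graphs [Dawar and Eleftheriadis, 2024]. Treeification, which reduces frontier-guarded rules to guarded ones, adds large cliques to the data.

The table gives our answers for OMQs whose query is a union of conjunctive queries. Its first row is the result of Barceló et al.

| Rewritable over | Guarded | Frontier-guarded |
|---|---|---|
| all databases | 2ExpTime-complete | 2ExpTime-complete |
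| $K_t$-minor-free databases, $t\ge3$ | 2ExpTime-complete | 2ExpTime-complete |
| planar databases | 2ExpTime-complete | undecidable |
| a fixed closed surface other than the sphere | undecidable | undecidable |
| degree $\le d$, for a fixed $d\ge6$ | undecidable | undecidable |
| degree $\le d$, for every $d$ | 2ExpTime-complete | 2ExpTime-complete |

In particular, along the inclusions planar $\subset$ toroidal $\subset$ $K_8$-minor-free, the guarded problem is decidable, then undecidable, then decidable again. We proceed as follows.

▶ Section 3 characterizes non-rewritability in the decidable minor-closed cases by certificates called *pumps*. No preservation theorem is used.

▶ Section 4 finds pumps in doubly exponential time with ordinary tree automata.

▶ Section 5 shows that locality means the absence of pumps with an empty hub, and that this is the same as rewritability under every degree bound.

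▶ Section 6 proves the undecidability results. In each case, sparsity forces different branches of a derivation to meet and form a grid.

Proofs omitted from the main text are in the appendix.

## 2 Preliminaries

**Databases and graphs.** A *database* $D$ over a schema $\mathbf S$ is a finite set of facts. Its *Gaifman graph* $\mathrm{gf}(D)$ joins distinct constants that occur together in a fact. For a graph class $\mathcal C$, we call $D$ a *$\mathcal C$-database* if $\mathrm{gf}(D)\in\mathcal C$. All our classes are closed under subgraphs.

To *glue* two graphs along a clique is to take their union when their common vertices form a clique, possibly empty, in both. The $K_t$-minor-free graphs and the graphs of tree-width at most $k$ are closed under gluing. Planar graphs are closed under gluing along cliques of size at most two.

**Ontology-mediated queries.** A *rule* is a constant-free sentence $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ whose body $\varphi$ and head $\psi$ are nonempty conjunctions of atoms. Its *frontier* $\bar x$ consists of the body variables that occur in the head. The rule is *guarded* if one body atom contains all body variables, and *frontier-guarded* if one contains the frontier. It is *full* if $\bar z$ is empty.

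An OMQ $Q=(\mathbf S,\mathcal O,q)$ consists of a data schema, a finite set of rules, and a union of conjunctive queries (UCQ). On an $\mathbf S$-database $D$, it returns the tuples of constants of $D$ that satisfy $q$ in every model of $D$ and $\mathcal O$. We write $(\mathsf G,\mathsf{UCQ})$ and $(\mathsf{FG},\mathsf{UCQ})$ for the guarded and the frontier-guarded OMQs. We use $\mathsf{AQ}_0$ when $q$ is a single $0$-ary atom.

A *witness* of a Boolean OMQ $Q$ is a database $D\models Q$. It is *minimal* if no proper subset is a witness. OMQs are preserved under homomorphisms.

**Rewritability over a class.** For a fixed class $\mathcal C$, we study the following problem.

> PROBLEM: $\mathsf{FORew}_{\mathcal C}(\mathsf L,\mathsf Q)$
>
> INPUT: An OMQ $Q\in(\mathsf L,\mathsf Q)$.
>
> QUESTION: Does some FO query agree with $Q$ on all $\mathcal C$-databases?

It suffices to treat Boolean OMQs, by the marking construction of Bienvenu et al. [2016]. For each answer variable $x_i$, add a fresh unary data predicate $M_i$, conjoin $M_i(x_i)$, and quantify $x_i$. This adds no edges to Gaifman graphs. A rewriting of the new OMQ gives one of the old OMQ when $M_i(y)$ is replaced by $y=x_i$. For the converse, relativize a rewriting to the constants of $\mathbf S$-facts, conjoin the marks, and quantify.

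From now on $Q$ is Boolean. We add a rule $q_i\to P$ for each disjunct $q_i$, where $P$ is fresh and $0$-ary. These rules are frontier-guarded, though not necessarily guarded. Let $m$ be the largest number of atoms in a body.

**Locality.** Two databases are *$r$-equivalent* if they have the same $0$-ary facts and some bijection between their constants preserves the isomorphism types of radius-$r$ neighborhoods. A Boolean query is *Hanf local* if, for some $r$, it does not distinguish $r$-equivalent databases. Every FO sentence is Hanf local [Libkin, 2004, Chapter 4].

*Example 1.* The following OMQ $Q_k$ varies the example of Barceló et al. Its data predicates are $S,A,B$, its query is $P$, and $\bar x=x_1,\dots,x_k$. Its rules are
$$S(\bar x,y,z),A(z)\to R(\bar x,y),\qquad S(\bar x,y,z),R(\bar x,z)\to R(\bar x,y),\qquad R(\bar x,y),B(y)\to P,$$
together with all rules obtained from $S(\bar x,y,z)\to P$ by identifying two of the $x_i$.

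No $Q_k$ with $k\ge1$ is FO-rewritable, and $Q_1$ is not rewritable even over planar databases. However, $Q_3$ is rewritable over planar databases. Three vertices of a planar graph have at most two common neighbors, so a minimal planar witness has at most five constants. Every $Q_k$ is rewritable under every degree bound. ∎

## 3 Semantic Characterization

Call the pair $(\mathcal C,Q)$ *tame* if one of the following holds.

- **(T1)** $\mathcal C$ is closed under minors and gluing, and $Q$ is frontier-guarded.
- **(T2)** $\mathcal C$ is the class of planar graphs, and $Q$ is guarded.
- **(T3)** $\mathcal C$ is the class of planar graphs, and $Q$ is frontier-guarded with a data schema of arity at most two.

In this section and the next, $\mathcal C$ is always minor-closed.

**Codes.** Let $w$ be the maximum of $4$ and $m$ times the largest arity in $\mathbf S$. Fix $2w$ *names*. A *code* is a finite ordered tree with at most $2^w$ children per node. Each node is labeled by at most $w$ names and a list of $\mathbf S$-facts over these names.

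Occurrences of a name denote the same *element* exactly when they are linked by a path of nodes carrying that name. The *bag* of a node is its set of elements. The facts listed in a code $t$ form a database $[\![t]\!]$.

The *frame* of $t$ is the graph on its elements that contains $\mathrm{gf}([\![t]\!])$ and makes the intersection of any two adjacent bags a clique. We call $t$ a *$\mathcal C$-code* if its frame is in $\mathcal C$. A code is *critical* if it lists each fact once and $[\![t]\!]$ is a minimal witness. Any $\mathcal C$-code of a witness can be made a critical $\mathcal C$-code by deleting facts.

**Pumps.** A *context* is a code with one leaf replaced by a hole, and juxtaposition denotes substitution into the hole. The *spine* of a context is the path from its root to the parent of the hole. Its *hub* is the set of names carried by every node of the spine.

For a set $H$ of names, let $k_H$ be the context with a single node above the hole, labeled by $H$ and no facts. Inserting $k_H$ severs all connections except those through $H$.

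A *$\mathcal C$-pump* for $Q$ consists of a context $a$, a context $c$ with nonempty spine and hub $H$, and a code $b$, such that for all $n\ge1$:

- **(P1)** $ac^nb$ is a $\mathcal C$-code and $[\![ac^nb]\!]\models Q$;
- **(P2)** $[\![ac^nk_Hc^nb]\!]\not\models Q$.

Thus a pump describes arbitrarily long witnesses that fail when the rim is cut, even though the hub is left intact.

**Theorem 1.** *For a tame pair $(\mathcal C,Q)$, the following are equivalent.*

1. *$Q$ is FO-rewritable over $\mathcal C$.*
2. *$Q$ is equivalent to a UCQ over $\mathcal C$.*
3. *$Q$ has no $\mathcal C$-pump.*

The proof rests on three lemmas. The first unravels a witness without leaving $\mathcal C$. For (T1) and (T3), the unraveling familiar from guarded negation [Bárány et al., 2015] works. For (T2), that construction can attach too many vertices to one triangle, so we must reuse vertices.

**Lemma 2.** *Let $(\mathcal C,Q)$ be tame, and let $D$ be a $\mathcal C$-database with $D\models Q$. There are a $\mathcal C$-code $t$ with $[\![t]\!]\models Q$ and a map $\pi$ from its elements to the constants of $D$ that is a homomorphism $[\![t]\!]\to D$. The image of every nonempty bag is connected in $\mathrm{gf}(D)$.*

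**Lemma 3.** *There is a number $N$, depending on $\mathcal C$ and $Q$, with the following property. If $ac_1\cdots c_Nb$ is a critical $\mathcal C$-code and every $c_i$ lists a fact, then $Q$ has a $\mathcal C$-pump whose hub is contained in the hub of some $c_i$.*

**Lemma 4.** *A $\mathcal C$-pump yields databases $D_n^+\models Q$ and $D_n^-\not\models Q$, for $n\ge1$, such that:*

1. *every FO sentence agrees on $D_n^+$ and $D_n^-$ for large $n$;*
2. *if $(\mathcal C,Q)$ is tame, they are $\mathcal C$-databases;*
3. *if the hub is empty, their degree is bounded independently of $n$, and for each $r$ they are $r$-equivalent for large $n$.*

*Proof of Theorem 1.* The implication (2)⇒(1) is trivial, and Lemma 4 gives (1)⇒(3).

Assume (3). In a critical $\mathcal C$-code, descend from the root, always entering a subtree with the most facts. Labels and branching are bounded. So if the code has sufficiently many facts, the number of facts in the current subtree drops at least $N$ times, and Lemma 3 gives a pump. Hence critical $\mathcal C$-codes have at most $k$ facts, for some $k$.

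By Lemma 2, every $\mathcal C$-database satisfying $Q$ then contains a witness with at most $k$ facts. The possibly empty disjunction of these witnesses, taken up to isomorphism and read as conjunctive queries, is a rewriting over $\mathcal C$. □

## 4 Tree Automata Approach

**Theorem 5.** *The following problems are 2ExpTime-complete.*

1. *$\mathsf{FORew}_{\mathcal C}(\mathsf G,\mathsf{UCQ})$ for the class $\mathcal C$ of planar graphs. The same holds for frontier-guarded OMQs with data schemas of arity at most two.*
2. *$\mathsf{FORew}_{\mathcal C}(\mathsf G,\mathsf{UCQ})$ and $\mathsf{FORew}_{\mathcal C}(\mathsf{FG},\mathsf{UCQ})$, for each fixed class $\mathcal C$ that contains $K_2$ and is closed under minors and gluing.*

In the first approach of Barceló et al., recognizing minimal witnesses costs an extra exponential. Their second approach avoids it with cost automata. Here minimality serves only to prove that a pump exists. To find one, automata for $Q$ and for its negation suffice. The next lemma is a variant of their Lemma 7.

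**Lemma 6.** *For a fixed minor-closed $\mathcal C$ and a given frontier-guarded $Q$, one can construct nondeterministic top-down tree automata $\mathcal A^+$ and $\mathcal A^-$ in doubly exponential time. The first accepts the $\mathcal C$-codes $t$ with $[\![t]\!]\models Q$. The second accepts the codes $t$ with $[\![t]\!]\not\models Q$.*

Write $p\xrightarrow{c}q$ if there is a run on $c$ with $p$ at the root and $q$ at the hole.

**Lemma 7.** *$Q$ has a $\mathcal C$-pump with hub $H$ iff there are a state $p$ of $\mathcal A^+$, states $q_1,\dots,q_4$ of $\mathcal A^-$, contexts $a,c$ and a code $b$ such that:*

1. *$a$ leads from an initial state to $p$ in $\mathcal A^+$, and from an initial state to $q_1$ in $\mathcal A^-$;*
2. *$c$ has nonempty spine and hub $H$, and*
$$p\xrightarrow{c}p,\qquad q_1\xrightarrow{c}q_1\xrightarrow{c}q_2\xrightarrow{k_H}q_3\xrightarrow{c}q_4\xrightarrow{c}q_4;$$
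3. *$b$ is accepted from $p$ and from $q_4$.*

**Upper bounds.** Enumerate $H$ and the five states. The existence of $a$, of $c$ and of $b$ are then independent nonemptiness tests. Each uses a product of at most five of the automata from Lemma 6. The test for $c$ also tracks the names common to the spine. The total time is doubly exponential, and Theorem 1 applies.

**Lower bounds.** Entailment of a $0$-ary atom $F$ from a database $D_0$ and guarded rules $\mathcal O_0$ is 2ExpTime-hard [Calì et al., 2013]. Take a fresh data schema $\{A,B,R\}$. Add to $\mathcal O_0$ the rules $A(x)\to\exists\bar z\,D_0(\bar z)$ and $F\to P$. Add also guarded rules that derive $P$ when an $R$-path leads from $A$ to $B$.

If $F$ is entailed, this OMQ is equivalent to $\exists x\,A(x)$. Otherwise it expresses reachability, which is not Hanf local even on disjoint unions of paths. All classes in Theorem 5 contain these unions.

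## 5 Locality and Bounded Degree

Pumps also explain the gap between locality and rewritability. An OMQ falls into this gap exactly when it has pumps, but all of them need a nonempty hub.

**Theorem 8.** *For a Boolean frontier-guarded OMQ $Q$, the following are equivalent.*

1. *$Q$ is Hanf local.*
2. *For every $d$, $Q$ is FO-rewritable over databases of degree at most $d$.*
3. *For some $r$, every minimal witness has at most $r$ connected components, each of diameter at most $r$.*
4. *$Q$ has no pump with empty hub, where $\mathcal C$ is the class of all graphs.*

*Deciding these conditions is 2ExpTime-complete, and hardness holds for $(\mathsf G,\mathsf{AQ}_0)$.*

The decision procedure is that of Section 4 with $H=\emptyset$, and the same lower bound applies. The main step of the proof extracts a pump with empty hub from a minimal witness of large diameter.

## 6 Undecidable Cases

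The quantifier over $d$ in Theorem 8 is essential, as is guardedness in the planar case once ternary data is allowed.

**Theorem 9.** *The following problems are undecidable, already for full rules.*

1. *$\mathsf{FORew}_{\mathcal C}(\mathsf G,\mathsf{AQ}_0)$ for the graphs of degree at most $d$, for each fixed $d\ge6$, with arity at most three.*
2. *$\mathsf{FORew}_{\mathcal C}(\mathsf{FG},\mathsf{AQ}_0)$ for the planar graphs, and for the $K_{3,3}$-minor-free graphs, with arity at most three.*
3. *$\mathsf{FORew}_{\mathcal C}(\mathsf G,\mathsf{AQ}_0)$ for the graphs embeddable in any fixed closed surface other than the sphere, with arity at most seven.*

**Tilings.** A *tiling system* has a finite set of tiles, binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on them, an initial tile $\tau_0$, and sets of tiles $\mathit{Right}$ and $\mathit{Top}$. A *tiling* labels some rectangle $\{0,\dots,k\}\times\{0,\dots,\ell\}$. It respects both relations, has $\tau_0$ at the origin, and uses $\mathit{Right}$ exactly in the last column and $\mathit{Top}$ exactly in the last row.

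The existence of a tiling is undecidable, by the usual encoding of halting computations [van Emde Boas, 1997]. After discarding useless pairs, $\mathit{Hor}$-related tiles agree on membership in $\mathit{Top}$, and $\mathit{Ver}$-related tiles agree on membership in $\mathit{Right}$.

Our data schemas contain unary *colors* $C_c$ and unary *tile labels* $L_\tau$. A database is *clean* if no constant has two colors or two tile labels. The next lemma follows the reduction from containment that Barceló et al. use for their lower bound.

**Lemma 10.** *Let $\mathcal C$ be closed under adding path components. Suppose that from a tiling system one can compute full guarded rules $\Pi$ and a data schema such that a tiling exists iff $\Pi$ derives the $0$-ary atom $\mathit{Goal}$ from some clean $\mathcal C$-database. Then $\mathsf{FORew}_{\mathcal C}(\mathsf G,\mathsf{AQ}_0)$ is undecidable. The same holds for frontier-guarded rules and $\mathsf{FG}$. The reduction adds only full rules of arity at most two.*

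**Enforcing grids.** Functional relations are known to let guarded formulas enforce grids [Grädel, 1999]. Our rules cannot express functionality, so it has to come from $\mathcal C$. Under a degree bound, we require a vertex to have $d$ differently colored neighbors, which leaves no room for more. In the plane, we use the following fact.

**Lemma 11.** *In a graph without a $K_{3,3}$ minor, let $r_1,\dots,r_k$ and $r'_1,\dots,r'_k$ be paths consisting of neighbors of a vertex $h$. Suppose that $r_1=r'_1$, $r_k=r'_k$, and $r_i\ne r'_j$ for $i\ne j$. Suppose also that a vertex $y$ outside both paths is adjacent to $h$, $r_1$ and $r_k$. Then the paths coincide.*

*Proof.* Suppose $r_i\ne r'_i$. The sets $\{h\}$, $\{r_j,r'_j:j<i\}$ and $\{r_j,r'_j:j>i\}$ are disjoint and connected. Each is adjacent to all of $r_i,r'_i,y$, which gives a $K_{3,3}$ minor. □

A frontier-guarded body can contain a whole wheel, and Lemma 11 then makes overlapping wheels fit together. Guarded bodies cannot contain such wheels. On the torus, however, a suitably colored seven-ary fact can occur only once. Every branch of a derivation that asks for this fact must return to the same constants. We use them as the ends of rows and columns, which then have to cross.

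## 7 Future Work

We have not classified all minor-closed classes. For frontier-guarded OMQs, excluding $K_5$ gives decidability and excluding $K_{3,3}$ gives undecidability, so a classification will be sensitive to the excluded minors. We also leave open the degree bounds three to five, and the least arity at which guarded rules become undecidable on the torus.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 2

Replace each existential variable by a Skolem term over the frontier. Then $D\models Q$ iff $P$ has a finite *derivation*. This is a tree of ground atoms $\alpha_v$ with root $P$ and leaves in $D$. Each inner atom belongs to the head of a rule instance whose body atoms are its children.

The *support* of an atom is the set of constants in it, including those inside Skolem terms. By frontier-guardedness, the support of an inner atom is contained in that of a child. Every support therefore lies within a fact of $D$ and is a clique of $G=\mathrm{gf}(D)$. Let $Y_v$ be the union of the supports of $\alpha_v$ and its children. Then $|Y_v|\le w$.

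We construct:

- a graph $G'\in\mathcal C$ and a homomorphism $\pi:G'\to G$;
- a tree decomposition of $G'$ with bags of size at most $w$, in which adjacent bags meet in cliques;
- homomorphisms $\iota_v:G[Y_v]\to G'$ with $\pi\circ\iota_v=\mathrm{id}$, such that $\iota_v$ agrees with its parent's map on the support of $\alpha_v$.

Applying $\iota_v$ to the rule instance at each $v$ then derives $P$ from $U=\{\iota_v(\alpha_v):v\text{ a leaf}\}$. Moreover, $\mathrm{gf}(U)\subseteq G'$, and $\pi$ maps $U$ into $D$.

*Cases (T1) and (T3).* Take a copy of $G[Y_v]$ for each $v$, and glue it to its parent's copy along the support of $\alpha_v$. The copies are the bags. The result is in $\mathcal C$; in case (T3) this is because supports have size at most two.

*Case (T2).* All rules used below the root are guarded. So for $v$ other than the root, $Y_v$ is a clique, of size at most four by planarity. Start with $G'=G[Y_{\mathrm{root}}]$ as a single bag. Working downwards, extend each $\iota_v$ from the support of $\alpha_v$ to $Y_v$, one vertex at a time.

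In one step we have a clique $K$ of $G'$ and a vertex $x\notin\pi(K)$ such that $\pi(K)\cup\{x\}$ is a clique. If some common neighbor of $K$ already maps to $x$, use it. Otherwise add a vertex $x'$ with neighborhood $K$, put $\pi(x')=x$, and attach the bag $K\cup\{x'\}$ to a bag containing $K$.

We must show that $G'$ stays planar. For a triangle $T$ of $G'$, call a component of $G'-T$ *full* if it is adjacent to all three vertices of $T$. Call a common neighbor of $\pi(T)$ in $G$ *missing* if no common neighbor of $T$ maps to it. We maintain, for every $T$,
$$\#\text{full components}+\#\text{missing vertices}\le2.\tag{$*$}$$

Initially, missing vertices lie outside $Y_{\mathrm{root}}$, so a violation would give a $K_{3,3}$ minor in $G$. When $x'$ is added, there are three kinds of triangle.

- For $T=K$, a missing vertex is traded for a full component.
- Let $T\ne K$ be an old triangle. If $K\subset T$, then $x'$ forms a component that is not full. Otherwise $x'$ joins the component containing $K\setminus T$, which was already adjacent to all of $K\cap T$. Neither count increases.
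- Let $T$ contain $x'$. The triangle $\pi(T)$ has at most two common neighbors. If $|K|=2$, there is no full component. If $|K|=3$, only the component of the vertex in $K\setminus T$ can be full. That vertex is a common neighbor of $T$, so at most one vertex is missing.

Adding $x'$ preserves planarity when $|K|\le2$. When $|K|=3$, the vertex $x$ was missing, so by $(*)$ the triangle $K$ had at most one full component. Remove the components that are not full. Now $K$ bounds a face, in which we place $x'$. Each removed component can be glued back along a clique of size at most two.

*Obtaining a code.* Split each nonempty bag into the components it induces in $G'$. A nonempty intersection of adjacent bags is a clique, so it lies in one part on each side; join these two parts. This gives a forest, which we complete to a tree by arbitrary edges. All nonempty bags are now connected, and so are their images.

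Whenever two children meet their parent in the same set, make one a child of the other. This preserves the intersections of adjacent bags, and it terminates because the sum of the depths increases. Afterwards each node has at most $2^w$ children.

Assign names downwards so that adjacent nodes share names exactly for shared elements, and list each fact of $U$ in a bag containing it. The frame of this code is a subgraph of $G'$. □

### A.2 Proof of Lemma 3

By Lemma 6, whose proof is independent, a deterministic bottom-up automaton determines both whether $t$ is a $\mathcal C$-code and whether $[\![t]\!]\models Q$. The *type* of a context consists of its hub and its action on the states of this automaton. Types form a finite semigroup, since hubs compose by intersection.

For large $N$, Ramsey's theorem lets us regroup the code as $a'd_1d_2d_3b'$, where the $d_j$ are nonempty products of the $c_i$ and have the same idempotent type. Let $H$ be their hub. We claim that $(a',d_1,b')$ is a pump. Condition (P1) holds because $d_1^n$ has the type of $d_1d_2d_3$.

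Deleting the facts of $d_2$ falsifies $Q$, since the code is critical. An element passes through $d_2$ only if its name is in $H$, so the remaining database is isomorphic to $[\![a'd_1k_Hd_3b']\!]$. Replacing both $d_1$ and $d_3$ by $d_1^n$ gives (P2). □

### A.3 Proof of Lemma 4

In $t=ac^{2n}b$, let $D_a,D_c,D_b$ be the facts listed in $a$, $c^{2n}$ and $b$. The *hub elements* are those named by $H$ along the spine of $c^{2n}$. Take a second, primed copy of all elements, sharing only the hub elements with the first. Put
$$D_n^+=D_a\cup D_c\cup D'_c\cup D_b,\qquad D_n^-=D_a\cup D_c\cup D'_c\cup D'_b.$$
The first database contains $[\![t]\!]$ and satisfies $Q$. The second is isomorphic to $[\![ac^{2n}k_Hc^{2n}b]\!]$ and does not.

*Items 1 and 3.* As in Ajtai and Gurevich [1994], eliminate the hub elements by introducing a predicate for each way of filling some positions of a predicate with them. The same hub elements occur in both databases. An FO sentence therefore translates, by expanding its quantifiers over these elements, to one sentence about the reduced databases, independent of $n$.

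Call $a$, $b$ and the copies of $c$ *pieces*. Every remaining element occurs in one piece or in two consecutive pieces. The reduced $D_n^+$ consists of the chains $ac^{2n}b$ and $c^{2n}$. The reduced $D_n^-$ consists of the chains $ac^{2n}$ and $c^{2n}b$.

Match the first halves of the chains in this order, and their second halves crosswise. Assign each element to the first piece containing it. Its radius-$r$ neighborhood is determined by the pieces at distance at most $r+2$. So for $n>r+2$ the matching preserves neighborhood types. The $0$-ary facts also agree, and Hanf locality of FO gives item 1.

If $H=\emptyset$, nothing was eliminated, and the degree is bounded in terms of the sizes of the pieces. This gives item 3.

*Item 2.* The hub elements form a clique in the frame of $t$. Both Gaifman graphs are contained in two copies of that frame glued along this clique. This settles (T1).

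For planar graphs it suffices to prove $|H|\le2$. Let $I\supseteq H$ be the set of names shared by the first and last spine nodes of $c$. If $I=H$, then $[\![ack_Hcb]\!]\cong[\![ac^2b]\!]$, contradicting (P1) and (P2). A name in $I\setminus H$ denotes three distinct elements at the three junctions of $c^4$. Each is adjacent to all hub elements in the frame of $ac^4b$. That frame is planar and contains $K_{|H|,3}$, so $|H|\le2$. □

## B Proofs for Section 4

### B.1 Proof of Lemma 6

For a set $X$ of elements, let $\Phi(X)$ consist of the Boolean conjunctive queries with at most $m$ atoms, over the predicates of $Q$, with constants from $X$. We identify queries up to variable renaming. For $X$ of polynomial size, $\Phi(X)$ has exponential size.

Extend a code $t$ to an infinite tree of bags $X_v$. For each node $v$, old or new, each rule $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, and each tuple $\bar a$ over $X_v$ of length $|\bar x|$, add a child. Its bag consists of $\bar a$ and fresh elements $\bar b$ for $\bar z$. Let $\Gamma_v\subseteq\Phi(X_v)$ be the least sets such that:

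- **(a)** $\Gamma_v$ contains the facts listed at $v$;
- **(b)** $\Gamma_v$ contains each member of $\Phi(X_v)$ logically implied by at most $m$ of its members;
- **(c)** for adjacent $u,v$, the sets $\Gamma_u,\Gamma_v$ agree on $\Phi(X_u\cap X_v)$;
- **(d)** if $\exists\bar y\,\varphi(\bar a,\bar y)\in\Gamma_v$, then the set of the corresponding child contains the atoms of $\psi(\bar a,\bar b)$.

We claim that $[\![t]\!]\models Q$ iff $P\in\Gamma_{\mathrm{root}}$.

For soundness, take any model of $[\![t]\!]$ and the rules. Interpret the fresh elements downwards, as witnesses for the head when the body holds and arbitrarily otherwise. Every derived query then holds in the model.

For completeness, let $J$ be the set of ground atoms in the sets $\Gamma_v$. We show that every $p\in\Phi(X_v)$ true in $J$ belongs to $\Gamma_v$. Fix a match, and assign each matched atom to a node whose set contains it. We use induction on the size of a subtree containing $v$ and these nodes.

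Replace the variables matched into $X_v$ by their images. The atoms assigned to $v$ become members of $\Gamma_v$. Group the others by the neighbor $u$ of $v$ in whose direction they lie. The nodes containing any given element are connected. Hence different groups share no variables, and the constants of the group for $u$ lie in $X_u\cap X_v$. Each group is in $\Gamma_u$ by induction, and in $\Gamma_v$ by (c). Now (b) gives $p\in\Gamma_v$.

The frontier of any body match in $J$ lies within an atom, hence within a bag. By (d), $J$ is thus a model of the rules, and the claim follows.

Let $\mathrm{cl}(X,\Gamma)$ be the set obtained at a node with bag $X$ by starting from $\Gamma$ and applying (b)–(d) to that node and its new descendants. This is the least function such that $\mathrm{cl}(X,\Gamma)$ contains $\Gamma$, is closed under (b), and contains $\mathrm{cl}(X',\Gamma')\cap\Phi(X)$ for every new child. Here $X'$ is the child's bag, and $\Gamma'$ is what (c) and (d) pass to it from $\mathrm{cl}(X,\Gamma)$. Up to renaming there are doubly exponentially many arguments, so iteration computes $\mathrm{cl}$ in doubly exponential time.

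A two-way alternating automaton can now check $P\in\Gamma_{\mathrm{root}}$ on $t$ itself. Its states are queries over names. To prove $p$ at a node with names $X$ and facts $F$, it has two options. It may move to a neighbor carrying the names in $p$. Or it may choose $\Gamma$ with $p\in\mathrm{cl}(X,\Gamma\cup F)$ and prove all members of $\Gamma$. Infinite plays are rejecting.

This automaton has exponentially many states. The exponential translation to nondeterministic automata [Vardi, 1998], applied to it and to its dual, gives automata of doubly exponential size for $Q$ and its negation.

Finally, $\mathcal C$ has finitely many excluded minors [Robertson and Seymour, 2004]. For each, an automaton guesses branch sets in the frame. It records their traces and connectivity on the current bag, which branch sets are finished, and which required edges have been seen. This takes exponentially many states. Complementing these automata and intersecting them with the automaton for $Q$ gives $\mathcal A^+$. □

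### B.2 Proof of Lemma 7

Given the three conditions, repeating the loops gives accepting runs for (P1) and (P2).

Conversely, take a pump $(a,c,b)$. Replacing $c$ by a power preserves the pump and its hub. We may therefore assume that $\xrightarrow{c}$ is an idempotent relation in both automata. Then $s\xrightarrow{c}s'$ implies $s\xrightarrow{c}u\xrightarrow{c}u\xrightarrow{c}s'$ for some $u$: expand the step to a long path and choose a repeated state.

Apply this to the occurrence of $c$ in an accepting run on $acb$, obtaining $p$. Apply it to the two occurrences in an accepting run on $ack_Hcb$, obtaining $q_1$ and $q_4$. Let $q_2,q_3$ be the states around $k_H$. Then $(ac,c,cb)$ satisfies the conditions. □

## C Proofs for Section 5

We prove the equivalences of Theorem 8. Lemma 4 gives (1)⇒(4) and (2)⇒(4).

Assume (3). Minimal witnesses of degree at most $d$ then have bounded size, which gives (2). If $D\models Q$ and $D'$ is $r$-equivalent to $D$, then each component of a minimal witness in $D$ maps homomorphically into $D'$. The $0$-ary facts agree, so $D'\models Q$. This gives (1).

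Assume (4), and let $D$ be a minimal witness. Take $t$ and $\pi$ from Lemma 2, make $t$ critical, and put $W=[\![t]\!]$. Minimality of $D$ gives $\pi(W)=D$. For (3), it suffices to bound the number of components of $W$ and the distances in $\mathrm{gf}(D)$ within the image of each component.

*Number of components.* Each component has a code, obtained from $t$ by deleting the other facts. Disjoint unions are coded by placing codes below an empty root. Suppose that the codes of two components $W_1,W_2$ lead a deterministic automaton for $Q$ to the same state. Replacing $W_2$ by a second copy of $W_1$ then preserves $Q$. The result maps homomorphically to $W\setminus W_2$, contradicting minimality. So the number of states bounds the number of components.

*Distances.* Let $x,y$ lie in one component of $W$, and choose nodes $u,v$ whose bags contain them. Adjacent bags on the path from $u$ to $v$ intersect, since otherwise $x$ and $y$ would be disconnected.

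Let $z$ be the lowest common ancestor of $u$ and $v$. Cut the path strictly between $z$ and $u$ greedily into minimal intervals without a common name, leaving possibly one interval that has a common name. Each minimal interval is the spine of a context with empty hub. No element passes through this context, so it must list a fact, or it would separate $x$ from $y$. By Lemma 3 and (4), there are fewer than $N$ such intervals.

A minimal interval without its last node is empty or has a common element. The same reasoning applies between $z$ and $v$. Thus the whole path splits into $O(N)$ intervals, each with a common element. Hence there is a sequence of $O(N)$ elements from $x$ to $y$ in which consecutive elements share a bag. Images of bags are connected and have size at most $w$, so $\pi(x)$ and $\pi(y)$ are at distance $O(Nw)$. □

## D Proofs for Section 6

### D.1 Proof of Lemma 10

Add fresh data predicates $A,B,R$ and the rules
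$$A(x)\to A'(x),\qquad R(x,y),A'(x)\to A'(y),\qquad A'(x),B(x),\mathit{Goal}\to P.$$
Add also rules that derive $P$ from two colors or two tile labels on one constant.

If there is no tiling, the resulting OMQ holds on a $\mathcal C$-database exactly when the database is not clean. This is an FO property. If there is a tiling, fix a clean $\mathcal C$-database $D_0$ that derives $\mathit{Goal}$. On disjoint unions of $D_0$ with $R$-paths, the OMQ expresses reachability from $A$ to $B$, which is not Hanf local. □

### D.2 Preliminaries: Grids

A *pre-grid* is a finite set $Z$ of objects labeled by tiles, with an object $z_0$ labeled $\tau_0$ and acyclic partial functions $e,n$ on $Z$, such that:

- $e(z)$ is defined iff the tile of $z$ is not in $\mathit{Right}$, and then the two tiles are $\mathit{Hor}$-related;
- $n(z)$ is defined iff the tile of $z$ is not in $\mathit{Top}$, and then the two tiles are $\mathit{Ver}$-related;
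- $n(e(z))=e(n(z))$ whenever $e(z)$ and $n(z)$ are defined.

Both sides of the last equation are defined, by our assumption on $\mathit{Hor}$ and $\mathit{Ver}$.

A pre-grid yields a tiling. Let $k,\ell$ be maximal such that $e^k(z_0)$ and $n^\ell(z_0)$ are defined. Induction on $j\le\ell$ shows that $z_{ij}=n^j(e^i(z_0))$ is defined for $i\le k$ and that $e(z_{ij})=z_{i+1,j}$ for $i<k$. It also shows that the tile of $z_{ij}$ is in $\mathit{Right}$ iff $i=k$, and in $\mathit{Top}$ iff $j=\ell$.

Let $\Lambda$ be the triangular grid on $\mathbb Z^2$, with steps $\pm(1,0),\pm(0,1),\pm(1,-1)$. Color each point by its residue in $\mathbb Z_3^2$. A point and its six neighbors then have seven distinct colors. We abbreviate $(i,j)$ to $ij$.

In the rule schemes below, $c$ ranges over $\mathbb Z_3^2$, $\tau$ over all tiles, $\tau'$ over its $\mathit{Hor}$-successors, and $\tau''$ over its $\mathit{Ver}$-successors. The first bracket and $\tau'$ are omitted if $\tau\in\mathit{Right}$. The second bracket and $\tau''$ are omitted if $\tau\in\mathit{Top}$. Predicates that occur in heads are not data predicates.

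### D.3 Proof of Theorem 9(1)

Use the colors $\mathbb Z_3^2$ and $d-6$ further colors. For all distinct colors $\gamma,\gamma'$, and all choices of $d$ distinct colors $\gamma_1,\dots,\gamma_d$, include
$$E(x,y),C_\gamma(x),C_{\gamma'}(y)\to N_{\gamma'}(x),\qquad N_{\gamma_1}(x),\dots,N_{\gamma_d}(x)\to\mathit{Sat}(x).$$
Add $\Delta(y,z,u),C_c(u)\to O_c(y,z)$ and $\mathit{Cell}(x),L_{\tau_0}(x)\to\mathit{Goal}$, as well as
$$\begin{aligned}&\Delta(x,y,z),\ \mathit{Sat}(x),\ C_c(x),\ C_{c+10}(y),\ C_{c+01}(z),\ O_{c+11}(y,z),\ L_\tau(x),\\&\qquad[L_{\tau'}(y),\mathit{Cell}(y)],\ [L_{\tau''}(z),\mathit{Cell}(z)]\ \to\ \mathit{Cell}(x).\end{aligned}$$
All these rules are guarded.

Given a tiling, take its rectangle in $\Lambda$ with a margin of width one. Record the colors and tiles, all edges in $E$, and all triangles in $\Delta$, in every order. Attach $d-6$ pendant neighbors with the further colors to each point of the rectangle. This clean database has degree at most $d$ and derives $\mathit{Goal}$.

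Conversely, let a clean database of degree at most $d$ derive $\mathit{Goal}$. A constant satisfying $\mathit{Sat}$ has at most one neighbor of each color. For each derived fact $\mathit{Cell}(x)$, fix a rule instance that derives it at the earliest stage. Put $e(x)=y$ and $n(x)=z$ when the respective brackets are present. Stages decrease, so these functions are acyclic.

Suppose both are defined, and let $u$ witness $O_{c+11}(y,z)$. Both $u$ and $n(y)$ are neighbors of $y$ with color $c+11$, so they are equal. Likewise $u=e(z)$. We have obtained a pre-grid, and Lemma 10 applies. □

### D.4 Proof of Theorem 9(2)

For $p\in\mathbb Z^2$, let $T_p$ be the ordered triangle $(p,p+10,p+01)$. Take variables $x_p$ for $p\in B=\{-1,0,1,2\}^2$, and write $\bar x_p$ for the triple indexed by $T_p$. The conjunction $\mathrm{patch}_c$ consists of:

- $E(x_p,x_{p'})$ for all $p,p'\in B$ adjacent in $\Lambda$;
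- $C_{c+p}(x_p)$ for all $p\in B$;
- $\Delta(\bar x_{00})$;
- $C_*(y)$ and $E(y,x_p)$ for the three points $p$ of $T_{00}$, where $*$ is a new color.

We call $y$ the *plug*. The rules are $\mathit{Cell}(x,y,z),L_{\tau_0}(x)\to\mathit{Goal}$ and
$$\mathrm{patch}_c,\ L_\tau(x_{00}),\ [L_{\tau'}(x_{10}),\mathit{Cell}(\bar x_{10})],\ [L_{\tau''}(x_{01}),\mathit{Cell}(\bar x_{01})]\ \to\ \mathit{Cell}(\bar x_{00}).$$
The atom $\Delta(\bar x_{00})$ guards the frontier.

Given a tiling, take its rectangle in $\Lambda$ with a margin of width two, and record its edges, colors and tiles. For each $p$ in the rectangle, add $\Delta(T_p)$ and draw a plug inside the face $T_p$. This database is clean and planar, and it derives $\mathit{Goal}$.

Conversely, let a clean $K_{3,3}$-minor-free database derive $\mathit{Goal}$. For each triple $z$ satisfying $\mathit{Cell}$, fix a match $h_z$ that derives it at the earliest stage. Label $z$ by the tile of its first entry. Put $e(z)=h_z(\bar x_{10})$ and $n(z)=h_z(\bar x_{01})$ when the respective brackets are present. Only commutation needs proof.

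Let $W$ consist of the point $11$ and its six neighbors. This wheel contains $T_{10}$, $T_{01}$ and $T_{11}$, each of which contains its center. The sets $W$, $W-10$ and $W-01$ all lie in $B$. Compare the maps
$$p\mapsto h_z(x_p)\qquad\text{and}\qquad p\mapsto h_{e(z)}(x_{p-10})\qquad(p\in W).$$
They agree on $T_{10}$. By cleanliness they therefore give each $p$ the same color, and the seven colors are distinct.

Read the rim of $W$ as a six-vertex path between the two rim vertices of $T_{10}$. Its two images satisfy the hypotheses of Lemma 11, with the plug of $h_{e(z)}$ as $y$. So the maps agree on $W$, and $n(e(z))=h_z(\bar x_{11})$. The same argument with $T_{01}$ gives $e(n(z))=h_z(\bar x_{11})$.

We have obtained a pre-grid. Lemma 10 applies to both classes. □

### D.5 Proof of Theorem 9(3)

If the surface $\Sigma$ is orientable of genus $g\ge1$, let $\Sigma_0$ be the torus and $s=7$. If it is nonorientable of genus $g\ge1$, let $\Sigma_0$ be the projective plane and $s=6$. We use two standard facts [Mohar and Thomassen, 2001].

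- The disjoint union of a graph $G$ with $g-1$ copies of $K_5$ embeds in $\Sigma$ iff $G$ embeds in $\Sigma_0$. This follows from the additivity of genus and of Euler genus over components.
- $K_s$ embeds in $\Sigma_0$. Every such embedding is cellular, and hence a triangulation by Euler's formula.

Distinct faces of this triangulation have distinct sets of corners, since two faces with the same corners would form a sphere.

**The rules.** All colors mentioned below are distinct. For a unary predicate $X$, define "$y$ is next to $X$" by the guarded rule $E(y,x),X(x)\to\mathit{Next}_X(y)$. Include
$$K(x_1,\dots,x_s),C_{\kappa_1}(x_1),\dots,C_{\kappa_s}(x_s)\to\mathit{Center}(x_1),\mathit{East}(x_2),\mathit{North}(x_3).$$
A further rule, with guard $E(y,z)$, derives $\mathit{South}(y)$ and $\mathit{West}(z)$. It requires that $y$ has color $\sigma$ and is next to $\mathit{Center}$ and $\mathit{East}$, and that $z$ has color $\omega$ and is next to $\mathit{Center}$ and $\mathit{North}$.

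A *horizontal path* is an $E$-walk $v_0,\dots,v_k$ such that:

- its vertices have colors in $\mathbb Z_3^2$, increasing by $10$ at each step;
- its vertices carry tiles, consecutive tiles are $\mathit{Hor}$-related, and exactly the last tile is in $\mathit{Right}$;
- $v_0$ is next to $\mathit{West}$ and $v_k$ is next to $\mathit{East}$.

*Vertical paths* are defined likewise with $01$, $\mathit{Ver}$, $\mathit{Top}$, $\mathit{South}$ and $\mathit{North}$. All these paths have *level $0$*. A path has *level $j+1$* if each of its vertices lies on a path of the other direction and of level $j$. Paths of level $j+1$ also have level $j$.

For each direction and each level $j\le2$, two unary predicates mark the ends of valid prefixes and the starts of valid suffixes. They are computed by rules guarded by $E$ or by a unary atom. In a clean database, a vertex lies on such a path iff it has both marks.

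We derive $\mathit{Goal}$ when two conditions hold. First, some vertex with tile $\tau_0$ starts both a horizontal and a vertical path of level $2$. Second, for each of $g-1$ five-ary predicates, there is a fact whose entries carry five colors reserved for that predicate. Each requirement is recorded by a $0$-ary atom, so all rules are guarded.

**From a tiling to a database.** Embed a colored $K$-fact in $\Sigma_0$ so that center, east and north bound a face. In this face, draw the path east–south–west–north, and join south and west to the center. Draw the tiled square grid, colored modulo three, inside the remaining quadrilateral. Join each side of the grid to the corresponding vertex, and record all edges symmetrically in $E$. Add the $g-1$ disjoint five-ary facts. The database is clean, embeds in $\Sigma$, and derives $\mathit{Goal}$.

**From a database to a tiling.** Let a clean database that embeds in $\Sigma$ derive $\mathit{Goal}$. Remove the vertices of the $g-1$ required five-ary facts. By their colors, these form disjoint copies of $K_5$ and play no other role. Embed the remaining graph in $\Sigma_0$.

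*The five distinguished vertices are unique.* Fix a properly colored $K$-fact, whose clique triangulates $\Sigma_0$. A different properly colored $K$-fact would have vertices outside this clique. Being pairwise adjacent, they would lie in one face, and its other vertices would be corners of that face. This would draw $K_s$ in a disc, which is impossible. So center, east and north are unique.

Any pair $y,z$ that yields $\mathit{South}$ and $\mathit{West}$ lies in the unique face $F$ with these three corners. Let $G_F$ be the graph drawn in the closure of $F$. It is planar, and it stays planar if we add a vertex outside the disc adjacent to the three corners. Lemma 11, applied to the paths east–$y$–$z$–north, shows that south and west are unique.

Every horizontal or vertical path avoids the clique and is adjacent to west or south. It therefore lies in $G_F$.

*Paths of different directions meet.* The cycle east–south–west–north forms a wheel with the center. A horizontal path and a disjoint vertical path would supply both diagonals, giving a $K_5$ minor in $G_F$.

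*Columns and rows.* For $i\in\mathbb Z_3$, consider the subgraph of $G_F$ induced by the vertices with a color $(i,j)$, $j\in\mathbb Z_3$. Call a component of such a subgraph a *column* if it is adjacent to both south and north. Every vertical path lies in a column.

Form a graph whose nodes are the columns and the singletons center, west and east. Join two nodes when an edge of $G_F$ joins them. The nodes are disjoint connected sets, each adjacent to south and north. A node with three neighbors would, together with south and north, give a $K_{3,3}$ minor. So this graph has degree at most two.

A horizontal path $v_0,\dots,v_k$ of level $1$ induces the walk
$$\text{center},\ \text{west},\ X_0,\dots,X_k,\ \text{east},\ \text{center},$$
where $X_i$ is the column of $v_i$. Any three consecutive first coordinates differ modulo three, so the walk never stays at a node and never backtracks. In a graph of degree at most two, such a walk is determined by its first edge, and it repeats no node before returning to its start. Thus all horizontal paths of level $1$ have the same length and visit the same distinct columns $X_0,\dots,X_k$, in this order.

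Define *rows* symmetrically. All vertical paths of level $1$ visit the same distinct rows $Y_0,\dots,Y_\ell$, in this order.

*The tiling.* Take the two paths of level $2$ that start at the vertex with tile $\tau_0$. Through the $i$-th vertex of the horizontal one, choose a vertical path $\gamma_i\subseteq X_i$ of level $1$. Through the $j$-th vertex of the vertical one, choose a horizontal path $\rho_j\subseteq Y_j$ of level $1$. For $\gamma_0$ and $\rho_0$, take the two paths themselves.

The paths $\rho_j$ and $\gamma_i$ meet. A common vertex lies in $X_i$, so it is the $i$-th vertex of $\rho_j$. It also lies in $Y_j$, so it is the $j$-th vertex of $\gamma_i$. Give position $(i,j)$ the tile of this vertex. The paths $\rho_j$ ensure the conditions on $\mathit{Hor}$ and $\mathit{Right}$, and the paths $\gamma_i$ ensure those on $\mathit{Ver}$ and $\mathit{Top}$. The origin carries $\tau_0$. This is a tiling, and Lemma 10 applies. □
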